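# Deconvolution of positive spikes at the best-subset rate, for totally positive point spread functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A train of $p$ positive spikes is blurred by a known point spread function and observed at $n$ points, with an unknown baseline and Gaussian errors of known variance $\sigma^2$. We assume that the point spread function is smooth and strictly totally positive, as the Gaussian is, and that a bound on the baseline and total height is known. We construct an estimate from polynomially many linear programs and least squares fits. With probability at least $1-\alpha$ it is itself a train of at most $p$ positive spikes, and its mean squared fitting error is at most $C\sigma^2(p+1)\log(Q/\alpha)/n$. Here $C$ is an absolute constant, and $Q$ collects the sample size, the signal-to-noise ratio and bounds on the point spread function. The order $p$ is unknown, and no separation or minimum height is assumed. The result follows from a theorem on nonnegative sparse regression: on a strictly totally positive design, however ill-conditioned, the error rate of best subset selection can be reached without searching over subsets.

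## 1 Introduction and background

Many instruments record a sum of overlapping peaks of known shape, and the task is to count, locate and measure the peaks. Li and Speed [20] met this problem in DNA sequencing, where a run of identical bases can appear as one broad peak. They treated it as parameter estimation in what they called the spike-convolution model. Their procedure deliberately overfits, using Pisarenko's method [22], and then deletes the superfluous peaks. It worked well in their experiments. Their limit theorems, however, concern a fixed configuration of known order, whereas the motivating difficulty lies in many close peaks of unknown number.

There is a natural benchmark for that situation. On a grid of $m$ candidate locations, penalized best subset selection has squared fitting error of order $\sigma^2p\log m$, whatever the design [2]. It requires a search over subsets. The standard guarantees of this rate for the lasso need a restricted eigenvalue condition [1], and Slawski and Hein [24] point out that such bounds are of little use in spike deconvolution. For general designs and signed coefficients the difficulty is real. Zhang, Wainwright and Jordan [27] showed that, unless $\mathrm{NP}\subset\mathrm{P/poly}$, no polynomial-time method returning a $p$-sparse vector attains the benchmark on all designs.

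More is known for special structures. Tang, Bhaskar and Recht [25] obtain the benchmark rate for well separated spectral lines. Harchaoui et al. [14] denoise such signals without separation, but do not return a sparse train. Monotone step functions can be fitted by dynamic programming [12]. For positive spikes, Chebyshev systems give recovery and stability without separation [23, 10], and Denoyelle, Duval and Peyré [7] analyze a single collapsing cluster. Recent results on counting treat Gaussian mixtures with lower bounds on weights and separation [13], or a bounded number of sources fitted by global least squares [26]. For Gaussian mixtures, the estimates with a prescribed number of components in [19, 15] take polynomial time when that number is fixed.

We show that total positivity is enough to reach the benchmark, up to an absolute constant, with an estimate that has no more spikes than the truth. We know of no earlier polynomial procedure with this guarantee, even for a Gaussian point spread function.

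Like that of [20], our procedure first overfits and then deletes. The overfitted regression uses pairs of neighboring locations, and serves only to construct a pointwise confidence band. Deletion then finds the train of smallest order in that band. The main difficulty is that the band may be wide at all $n$ points. We prove that a sparse train can use this width in only a few places.

Section 2 states the model and the main results. Section 3 treats deletion, and Section 4 gives the structural theorems on which the error bound rests. Section 5 assembles the procedure. Section 6 contains examples and limitations. All proofs are in the appendix.

## 2 The spike-convolution model

A matrix is *strictly totally positive* (STP) if all its minors are positive. We assume the following about the point spread function $w$.

1. $w\in C^2(\mathbb R)$, and $w$ and $w''$ are bounded.
2. The matrix $(w(t_i-x_j))$ is STP for all increasing sequences $(t_i)$ and $(x_j)$.

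Examples are the Gaussian, the exponentially modified Gaussian and the logistic density, see Karlin [16]. The signal is

$$y(t)=A_0+\sum_{j=1}^pA_j\,w(t-\tau_j),\qquad A_j>0,\quad -\pi\le\tau_1<\dots<\tau_p\le\pi, \tag{1}$$

with $|A_0|+\sum_jA_j\le H$. At points $t_1<\dots<t_n$, where $n\ge2$, we observe

$$z_l=y(t_l)+b_l+\epsilon_l,\qquad \epsilon_l\ \text{i.i.d. } N(0,\sigma^2). \tag{2}$$

The unknown nonrandom vector $b$ allows a small misspecification, such as truncation of the tails of $w$. The quantities $w$, $\sigma$ and $H$ are known.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$, and $\|\cdot\|_n^2=\|\cdot\|^2/n$. The letter $C$ denotes an absolute constant which may change between occurrences. Put

$$w_*=\min_{|\tau|\le\pi}\sum_lw(t_l-\tau),\qquad Q=n+H/\sigma+\|w\|_\infty+\|w''\|_\infty+1/w_*.$$

**Theorem 2.1** *Assume conditions 1 and 2, let $\|b\|\le\sigma$, and let $0<\alpha<1$. The randomized Algorithm 5.4 solves $Q^{O(1)}$ linear programs and least squares problems, each of size $Q^{O(1)}$. It returns a signal $\hat y$ of the form (1) with $\hat p$ spikes. With probability at least $1-\alpha$,*

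$$\hat p\le p\qquad\text{and}\qquad\|\hat y-y\|_n^2\le C\,\frac{\sigma^2(p+1)\log(Q/\alpha)}{n}. \tag{3}$$

Thus $\hat p$ is a lower confidence bound for the order in finite samples. Theorem 2.1 of [20] says that, in the setting of that paper, a model has positive distance from the models of smaller order. The next result says how large this distance needs to be.

**Corollary 2.1** *In the setting of Theorem 2.1, let $p\ge1$ and let $d$ be the $\|\cdot\|_n$ distance from $y$ to the signals (1) with fewer spikes. If $d^2$ exceeds the bound in (3), then $P(\hat p=p)\ge1-\alpha$.*

*Conversely, suppose that a signal with fewer spikes, obeying the same bound $H$, lies within $\sigma/\sqrt n$ of $y$. Then any estimate of the order whose probability of overestimation is always at most $\alpha$ equals $p$ with probability at most $\alpha+0.4$.*

We derive Theorem 2.1 from a regression statement. A spike between two grid points is represented by weights on both. We therefore define the *order* $\operatorname{ord}(\nu)$ of a vector $\nu\ge0$ in $\mathbb R^m$ as the least number of pairs $\{x,x+1\}$ that cover its support. Covering greedily from the left shows that this is also the largest number of pairwise nonadjacent indices in the support.

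**Theorem 2.2** *Let $W$ be any $n\times m$ STP matrix, with $n\ge2$ and $m$ even. Suppose that $z=W\mu+b+\epsilon$, where $\mu\ge0$, $\operatorname{ord}(\mu)=p$, $\|b\|\le2\sigma$ and $\epsilon\sim N(0,\sigma^2I)$. Given $W$, $z$, $\sigma$ and $\alpha\in(0,1)$, the randomized Algorithm 5.3 solves polynomially many linear programs and least squares problems of polynomial size in $n+m$. It returns $\hat\nu\ge0$ such that, with probability at least $1-\alpha$,*

$$\operatorname{ord}(\hat\nu)\le p\qquad\text{and}\qquad\|W(\hat\nu-\mu)\|^2\le C\sigma^2p\log\frac{n+m}{\alpha}. \tag{4}$$

The bound involves neither the conditioning of $W$ nor the size of $\mu$. In terms of ordinary sparsity, $\hat\nu$ has at most twice as many nonzero entries as $\mu$.

The rate cannot be improved for this class of designs as a whole. The identity is the limit of the STP matrices $(q^{(i-j)^2})$ as $q\downarrow0$, and its minimax squared error over sparse nonnegative vectors is asymptotically $2\sigma^2p\log(m/p)$ [9].

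From here until Section 5.3 we work in the setting of Theorem 2.2. We write $w_x$ for the columns of $W$, and $y=W\mu$.

## 3 Backward deletion in a band

A vector $v$ has an *alternation* of length $k$ and sign $s\in\{+1,-1\}$ if $s(-1)^{l-1}v_{i_l}>0$ for some $i_1<\dots<i_k$. A *weak alternation* is defined with $\ge$ in place of $>$. We use the classical variation diminishing property [16] in the following form.

**Lemma 3.1** *Let $W$ be STP and $v\ne0$. If $Wv$ has a weak alternation of length $k$ and sign $s$, then $v$ has an alternation of length $k$ and sign $s$.*

A *band* is a product of $n$ compact intervals.

**Algorithm 3.1** *Backward deletion.*

1. Among all $\nu\ge0$ with $W\nu$ in the given band, minimize $\nu_m$.
2. For $x=m-1,\dots,1$, minimize $\nu_x$ under the same constraints, holding $\nu_{x+1},\dots,\nu_m$ at the values already found.

**Proposition 3.1** *If the constraints are feasible, the output has the smallest order among all $\nu\ge0$ with $W\nu$ in the band.*

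The proof is an alternation argument of the kind used for principal representations of moments [17] and for uniform approximation by positive sums [3]. The idea of taking the simplest object in a confidence set comes from Donoho [8] and Davies and Kovac [6].

Applied to a band around the raw data, Proposition 3.1 controls the order, but the width of that band guarantees only a squared error of order $\sigma^2n\log n$. The next two sections replace the factor $n$ by $p$.

## 4 The geometry of paired regressions

Call $X\subset\{1,\dots,m\}$ *paired* if each of its maximal runs of consecutive indices has even length. To *enlarge $X$ at $x\notin X$* means to add $x$ together with the next index outside $X$ on its right, or on its left if there is none on the right. This is possible because $m$ is even, and the result is again paired. By successive enlargements, the support of a vector of order $k$ can be put inside a paired set of size at most $2k$.

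Fix a paired set $X$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{w_x:x\in X\}$, and let $\Pi=I-P$. If $|X|\ge\min(n,m)$, then $\Pi W=0$ and we call $X$ *saturated*. In this section $X$ is not saturated. For $x\notin X$ define the residual regressors and their correlations by

$$\psi_x=\Pi w_x,\qquad\phi_x=\psi_x/\|\psi_x\|,\qquad R(x,x')=\langle\phi_x,\phi_{x'}\rangle.$$

Pairing preserves total positivity, even if the observations are reweighted.

**Proposition 4.1** *Let $T$ be a positive diagonal matrix, and invert $\Pi T^{-1}\Pi$ on $V^\perp$. The minors of order $r$ of the matrix*

$$K_T(x,x')=\langle\psi_x,(\Pi T^{-1}\Pi)^{-1}\psi_{x'}\rangle,\qquad x,x'\notin X,$$

*are positive if $r\le n-|X|$, and zero otherwise.*

Taking $T=I$ gives

$$0<R\le1,\qquad R(x,x)=1,\qquad R(x,x'')\le R(x,x')R(x',x'')\quad(x\le x'\le x''). \tag{5}$$

From now on $\rho=0.9$.

**Lemma 4.1** *Let $R$ be any symmetric matrix satisfying (5). Its indices can be divided into consecutive cells $c=1,2,\dots$ such that $R\ge\rho$ within a cell and $R\le\rho^{|c-c'|-1}$ between cells $c$ and $c'$. Moreover, for all $a\ge0$,*

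$$\sum_{x,x'}a_xa_{x'}\sqrt{R(x,x')}\le C\sum_{x,x'}a_xa_{x'}R(x,x'). \tag{6}$$

We do not know where in a cell a spike lies, so a confidence band must allow for all positions. This leads to the *envelopes*

$$\Phi_c(i)=\max_{x\in\text{cell }c}|\phi_x(i)|,\qquad\Phi_*(i)=\max_c\Phi_c(i),\qquad i=1,\dots,n.$$

**Theorem 4.1** *For every STP matrix $W$ and every unsaturated paired set $X$:*

1. *$\|\Phi_c\|\le C$ for every cell $c$.*
2. *$\sum_c\Phi_c(i)\le C\,\Phi_*(i)$ for every $i$.*
3. *$\|\sum_cs_c\Phi_c\|^2\le C\sum_cs_c^2$ for all $s_c\ge0$.*

Part 1 is a maximal inequality with no dependence on the size of the cell. Parts 2 and 3 say that the envelopes behave as if their supports were disjoint.

The norm of $\Phi_*$ can still be as large as $\sqrt n$, as happens when $W$ approaches the identity. The next theorem shows that sparse signals cannot take advantage of this.

**Theorem 4.2** *In the same setting, let $v=W\eta$, where $\eta$ has at most $r$ nonzero entries of arbitrary signs. For every $\theta>0$,*

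$$\sum_{i:\ |v_i|\le\theta\Phi_*(i)}v_i^2\le C\theta^2(r+|X|).$$

## 5 Hypothetical regressions and model selection

We use the standard device of splitting Gaussian data, see Nemirovski [21]. If $\sum_ls_l^{-2}\le\sigma^{-2}$, the matrix $\operatorname{diag}(s_l^2)-\sigma^2\mathbf 1\mathbf 1^T$ is nonnegative definite. Adding artificial errors with this covariance to each coordinate of $z$ produces independent *copies* $N(y+b,s_l^2I)$.

Put

$$L=\log\{6(n+m)^2/\alpha\}.$$

Algorithms 5.1 and 5.2 each take one copy $z'$, with noise level $s\ge2\sigma$, and use the threshold $\gamma=3s\sqrt L$.

### 5.1 Model fitting

**Algorithm 5.1** *Forward selection in pairs.*

1. Start from a paired set $X_0$.
2. While $X_k$ is unsaturated, obtain $X_{k+1}$ by enlarging $X_k$ at an index that maximizes $\langle z',\phi_x\rangle$. Here $\phi_x$ is computed from $X_k$.
3. Return the set $X=X_k$ that minimizes $\|\Pi_kz'\|^2+4\gamma^2k$, where $\Pi_k$ is the residual projection for $X_k$.

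**Proposition 5.1** *Let $p\ge1$, and let $X_0$ be nonrandom with $|X_0|\le2p$. Outside an event of probability at most $(2+4m)e^{-L}$, the output satisfies*

$$\|\Pi y\|^2+\gamma^2|X|\le C\gamma^2p\,\log\Big(2+\frac{\|\Pi_0y\|^2}{\gamma^2p}\Big).$$

The proof follows the usual analysis of greedy regression [5], with the positivity of $R$ in place of an eigenvalue bound. Kelner et al. [18] use sign conditions for a similar purpose in graphical models. Fitting a pair is the discrete counterpart of fitting $w$ together with its derivative, as in [11].

### 5.2 Model selection

**Algorithm 5.2** *Confidence band and deletion.*

1. Given a paired set $X$, let $\mathcal C$ be the set of vectors $f=W\nu$, $\nu\ge0$, such that
$$|(P(f-z'))_i|\le\gamma\sqrt{P_{ii}}\quad\text{for all }i,\qquad\langle f-z',\phi_x\rangle\le\gamma\quad\text{for all }x\notin X.$$
Omit the second family if $X$ is saturated.
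2. Minimize and maximize each coordinate over $\mathcal C$, obtaining the smallest band that contains $\mathcal C$.
3. Apply Algorithm 3.1 to this band.

The second family of constraints is a one-sided version of that of the Dantzig selector [4], imposed on the residual regressors. If any linear program is infeasible, we return zero.

**Proposition 5.2** *Let $X$ be nonrandom. Outside an event of probability at most $(n+m)e^{-L}$, the output satisfies*

$$\operatorname{ord}(\hat\nu)\le p,\qquad\|W\hat\nu-y\|^2\le C\{\|\Pi y\|^2+\gamma^2(p+|X|)\}.$$

The two propositions show that one round of overfitting and deletion reduces the normalized error to a constant times its logarithm. Early rounds can therefore use very noisy copies, and the whole sequence of rounds costs only a constant factor in variance.

**Algorithm 5.3** *The complete procedure on a grid.*

1. Put $J=\lceil\log_2n\rceil$, $s_j^2=2^{j+2}\sigma^2$ and $\gamma_j=3s_j\sqrt L$. Make one copy with noise level $s_0$, and two with level $s_j$ for each $j=1,\dots,J$, all independent.
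2. Apply Algorithm 3.1 to the band of half-width $\gamma_0$ around the copy of level $s_0$.
3. For $j=J,\dots,1$, put the support of the current estimate $\hat\nu$ inside a paired set $X_0$ with $|X_0|\le2\operatorname{ord}(\hat\nu)$. Run Algorithm 5.1 on the first copy of level $s_j$, and then Algorithm 5.2 on the second.

### 5.3 Continuous locations and the baseline

Let $H'=nH\|w\|_\infty/w_*$, so that $H'\ge H$. Let $\Lambda=C_*\sigma^2\log(Q/\alpha)$, where $C_*$ is a sufficiently large absolute constant.

**Algorithm 5.4** *Deconvolution in model (2).*

1. Take the coarsest equally spaced grid on $[-\pi,\pi]$, with an even number of points including the endpoints, whose mesh $\delta$ satisfies $\sqrt n\,H'\delta^2\|w''\|_\infty\le4\sigma$. The sampled translates of $w$ form $W$. Make two independent copies $z',z''$ of variance $2\sigma^2$.
2. Take the coarsest equally spaced grid on $[-H,H]$ with mesh at most $\sigma/\sqrt n$. For each $\beta$ in it, run Algorithm 5.3 on $z'-\beta\mathbf 1$, with noise level $\sqrt2\sigma$ and failure probability $\alpha/2$. Cut every band off above at $H\|w\|_\infty$.
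3. Divide the support of each output $\hat\nu$ among $k_\beta=\operatorname{ord}(\hat\nu)$ pairs. Replace each pair by one spike at its center of mass, and add the baseline $\beta$. Call the resulting signal $f_\beta$, and put $S_\beta=\|z''-f_\beta\|^2$.
4. Say that $\beta'$ *beats* $\beta$ if $S_\beta>S_{\beta'}+\Lambda(k_{\beta'}+1)$. Return an unbeaten candidate with the smallest $k_\beta$.

## 6 Examples and discussion

### 6.1 Truncated Gaussian peaks

Li and Speed assume that $w$ has finite support, which condition 2 excludes. The term $b$ accommodates the function they actually use.

In their simulated example, $n=1024$, $\sigma=0.3$, and the heights sum to $8.1$. The point spread function is a Gaussian density with standard deviation $1/8$, truncated at four standard deviations. Relative to the untruncated Gaussian,

$$\|b\|\le\sqrt{1024}\times8.1\times\frac{8}{\sqrt{2\pi}}\,e^{-8}<0.28<\sigma.$$

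Hence Theorem 2.1 applies to that example.

### 6.2 Peaks that widen

Diffusion makes later peaks in a sequencing trace wider. A simple model is

$$w(t,\tau)=(2\pi D\tau)^{-1/2}\exp\{-(t-\tau)^2/(2D\tau)\},\qquad t,\tau>0.$$

Up to positive factors depending on one variable, this is $e^{uv}$ with $u=t^2$ and $v=-1/(2D\tau)$. Both substitutions are increasing, so the kernel is STP. Theorem 2.2 therefore applies to the whole trace, without cutting it into pieces of constant peak width.

### 6.3 Implementation and limitations

We have counted linear programs and least squares fits. For rational inputs each takes polynomial time in the number of digits, but rounding must preserve the positivity of the minors.

For a fixed Gaussian on equally spaced grids in $[-\pi,\pi]$, polynomially many digits suffice. After scaling rows and columns the matrix is $(q^{ij})_{i,j\ge0}$ with $q>1$, where $1/(q-1)$ is polynomially bounded. A minor of order $r$ is a Vandermonde determinant times a Schur polynomial, and is at least $(q-1)^{r(r-1)/2}$.

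The constants in our proofs are large, and we report no numerical experiments. The data splitting uses normality and a known variance. We prove nothing for point spread functions far from the STP class. Finally, the sufficient and necessary distances in Corollary 2.1 differ by a factor of order $\{p\log(Q/\alpha)\}^{1/2}$, which we have not closed.

## 7 Appendix

**Proof of Lemma 3.1:** Divide the support of $v$ into $r$ maximal consecutive groups of constant sign. If $r>k$ there is nothing to prove, so let $r\le k$.

Restrict to the $k$ rows of the weak alternation. Let $B$ have one column $\sum|v_x|w_x$ for each group. By multilinearity $B$ is STP, and on these rows $Wv=Be$, where $e$ is an alternating vector of signs.

The inverse of a square STP matrix has the sign pattern $(-1)^{i+j}$. Inverting rows $1,\dots,r$ therefore gives $e_1=s$. If $r<k$, rows $2,\dots,r+1$ would also give $e_1=-s$. Hence $r=k$ and $e_1=s$. ∎

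**Proof of Proposition 3.1:** The feasible set is a bounded polytope. For all large $M$, its lexicographic minimum $\hat\nu$ minimizes $\sum_xM^x\nu_x$. Also, for large $M$, the matrix $\widetilde W$ obtained by appending the last row $(M^x)_x$ is STP. This follows by expanding each new minor along that row.

By linear programming duality there is $c\in\mathbb R^n$ with the following properties:

- The vector $q=\widetilde W^T(c,1)$ is nonnegative and vanishes on the support of $\hat\nu$.
- $(W\hat\nu)_i$ is at its upper limit if $c_i>0$, and at its lower limit if $c_i<0$.

Let $k=\operatorname{ord}(\hat\nu)\ge1$. Since $q$ has $k$ pairwise nonadjacent zeros, it has a weak alternation of length $2k-1$ and sign $-1$. By Lemma 3.1, $(c,1)$ has an alternation of that length and sign. Its last term is negative, so it lies within $c$.

For any feasible $\nu\ne\hat\nu$, the vector $W(\nu-\hat\nu)$ thus has a weak alternation of length $2k-1$ and sign $+1$. By Lemma 3.1 again, $\nu-\hat\nu$ is positive at $k$ pairwise nonadjacent indices. These belong to the support of $\nu$, so $\operatorname{ord}(\nu)\ge k$. ∎

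**Proof of Proposition 4.1:** Duality for quotient norms gives

$$\min_{v\in V}(u-v)^TT(u-v)=\max_{0\ne c\perp V}\frac{\langle c,u\rangle^2}{c^TT^{-1}c}=\langle\Pi u,(\Pi T^{-1}\Pi)^{-1}\Pi u\rangle.$$

Thus $K_T$ is the Schur complement of $G[X,X]$ in $G=W^TTW$. For increasing index sets $I,I'$ of size $r$ outside $X$,

$$\det K_T[I,I']=\frac{\det G[X\cup I,X\cup I']}{\det G[X,X]}.$$

Sorting the unions introduces no sign, because each index outside $X$ has an even number of members of $X$ on either side. By the Cauchy–Binet formula, the minors of $G$ are positive up to order $n$ and zero beyond. ∎

**Proof of Lemma 4.1:** Start the first cell at the first index. If cell $c$ starts at $x_c$, start the next at the first $x>x_c$ with $R(x_c,x)<\rho$.

For $x\le x'$ in cell $c$, (5) gives $R(x,x')\ge R(x_c,x')\ge\rho$. For $x$ in cell $c$ and $x'$ in cell $c'>c$, it gives $R(x,x')\le R(x_{c+1},x_{c'})\le\rho^{c'-c-1}$.

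Let $M_c$ be the sum of $a_x$ over cell $c$. The left side of (6) is at most

$$\sum_{c,c'}M_cM_{c'}\rho^{(|c-c'|-1)/2}\le C\sum_cM_c^2,$$

while the sum on the right is at least $\rho\sum_cM_c^2$. ∎

**Proof of Theorem 4.1, part 1:** If the cell has one member, or if $|X|=n-1$, all its vectors $\phi_x$ coincide and $\|\Phi_c\|=1$. Otherwise relabel its indices $0,\dots,q$, and put

$$\chi_x=\phi_x/R(0,x),\qquad\delta_x=\chi_{x+1}-\chi_x,\qquad N(x,u)=\langle\chi_x,\chi_u\rangle.$$

We bound the total variation $D(i)=\sum_{x<q}|\delta_x(i)|$. Write $F(i)=|\phi_0(i)|+D(i)$. Then $|\chi_x(i)|\le F(i)$, and so $\Phi_c(i)\le F(i)$. Below, sums over $x$ and $u$ run from $0$ to $q-1$.

*1. The increments are positively correlated.* All minors of $N$ are nonnegative, and its first row and column consist of ones. The minors of order two show that $N$ is nondecreasing in each argument, so $N\ge1$. They also give

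$$\langle\delta_x,\delta_u\rangle\ge\frac{\{N(x+1,u)-N(x,u)\}\{N(x,u+1)-N(x,u)\}}{N(x,u)}\ge0.$$

Every $\delta_x$ is orthogonal to $\chi_0$, and $\|\chi_q-\chi_0\|^2\le\rho^{-2}-1\le1/4$. Hence $N\le5/4$, $\langle\chi_x,\delta_u\rangle\ge0$, and

$$\sum_{x,u}\langle\delta_x,\delta_u\rangle\le\tfrac14,\qquad\sum_u\langle\chi_x,\delta_u\rangle\le\tfrac14\quad\text{for each }x. \tag{7}$$

*2. Correlations between planes.* In the exterior square of $V^\perp$, let $\omega_x=\chi_x\wedge\chi_{x+1}=\chi_x\wedge\delta_x$. The inner product

$$\Omega(x,u)=\langle\omega_x,\omega_u\rangle=N(x,u)\langle\delta_x,\delta_u\rangle-\langle\chi_x,\delta_u\rangle\langle\delta_x,\chi_u\rangle$$

is a contiguous minor of $N$ of order two, and so is positive. By (7), $\sum_{x,u}\Omega(x,u)\le5/16$.

By the Desnanot–Jacobi identity, each contiguous minor of $\Omega$ of order two equals an entry of $N$ times a contiguous minor of $N$ of order three. It is therefore nonnegative. Since $\Omega>0$, multiplying these inequalities shows that all minors of $\Omega$ of order two are nonnegative.

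Thus $R'(x,u)=\Omega(x,u)/(\|\omega_x\|\|\omega_u\|)$ satisfies (5), and (6) yields

$$\sum_{x,u}\|\omega_x\|\|\omega_u\|\sqrt{R'(x,u)}\le C. \tag{8}$$

*3. Reweighting the observations.* Fix $x,u$, and define

$$\Gamma_i(x,u)=\big\langle\chi_x(i)\delta_x-\delta_x(i)\chi_x,\ \chi_u(i)\delta_u-\delta_u(i)\chi_u\big\rangle.$$

Let $E$ be diagonal with entries $\operatorname{sign}\Gamma_i(x,u)$. On $V^\perp$, put $B=\Pi E\Pi$ and $M_t=(I+tB)^{-1}$ for $0\le t\le1/2$. Proposition 4.1, with $T^{-1}=I+tE$, shows that

$$g(t)=\frac1{\|\omega_x\|\|\omega_u\|}\det\begin{pmatrix}\langle\chi_x,M_t\chi_u\rangle&\langle\chi_x,M_t\delta_u\rangle\\ \langle\delta_x,M_t\chi_u\rangle&\langle\delta_x,M_t\delta_u\rangle\end{pmatrix}\ge0.$$

We have $g(0)=R'(x,u)$. Differentiating the determinant gives

$$g'(0)=-\frac{\sum_i|\Gamma_i(x,u)|}{\|\omega_x\|\|\omega_u\|}.$$

Moreover, $g(t)$ is a matrix element of $M_t\otimes M_t$ between unit vectors. Since $\|B\|\le1$, its $j$th Taylor coefficient is at most $j+1$ in absolute value. Consequently

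$$0\le g(t)\le g(0)+tg'(0)+8t^2\qquad(0\le t\le1/2).$$

As in Glaeser's inequality for nonnegative functions, take $t=\sqrt{g(0)}/2$. This gives $|g'(0)|\le6\sqrt{g(0)}$. Together with (8),

$$\sum_{x,u}\sum_i|\Gamma_i(x,u)|\le C. \tag{9}$$

*4. Conclusion.* Expand $\Gamma_i(x,u)$ and use $N\ge1$:

$$|\delta_x(i)\delta_u(i)|\le|\Gamma_i(x,u)|+F(i)|\delta_x(i)|\langle\chi_x,\delta_u\rangle+F(i)|\delta_u(i)|\langle\delta_x,\chi_u\rangle+F(i)^2\langle\delta_x,\delta_u\rangle.$$

Sum over $x,u$, using (7) and $D\le F$. Then sum over $i$, using (9). We obtain

$$\|D\|^2\le C+\tfrac34\|F\|^2\le C+\tfrac34(1+\|D\|)^2.$$

Hence $\|D\|\le C$, and $\|\Phi_c\|\le\|F\|\le C$. ∎

**Proof of Theorem 4.1, parts 2 and 3:** Fix $i$ with $\Phi_*(i)>0$, and write $f(x)=\phi_x(i)$. Call a cell $c$ *dominant* if

$$\Phi_c(i)\ge\rho^{|c-c'|/2}\Phi_{c'}(i)\quad\text{for all }c'.$$

We claim that there cannot be five dominant cells whose labels are pairwise at least 30 apart.

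Suppose there were. Choose $x_1<\dots<x_5$ maximizing $|f|$ in these cells; the values $f(x_k)$ are nonzero. One of the two alternating sign patterns differs from their signs on a set $Z$ of at most two indices. Put

$$g(x)=f(x)-2\sum_{l\in Z}f(x_l)R(x_l,x).$$

For $l\ne k$, dominance and Lemma 4.1 give $|f(x_l)|R(x_l,x_k)\le\rho^{14}|f(x_k)|$. Since $4\rho^{14}<1$, the sign of $g(x_k)$ differs from that of $f(x_k)$ exactly when $k\in Z$. So $g$ alternates on the five points.

Let $e_i$ be the $i$th coordinate vector, and set $h=\Pi e_i-2\sum_{l\in Z}f(x_l)\phi_{x_l}$. The vector $W^Th$ vanishes on $X$ and equals $\|\psi_x\|g(x)$ elsewhere. As $X$ is paired, $W^Th$ has a weak alternation of length $|X|+5$. By Lemma 3.1, $h$ has an alternation of that length. Hence $h-e_i$ has one of length $|X|+3$.

But $h-e_i=W\eta$ for a vector $\eta$ supported on $X\cup\{x_l:l\in Z\}$, which has at most $|X|+2$ members. This contradicts Lemma 3.1 and proves the claim.

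Take a maximal set $\mathcal D_i$ of dominant cells pairwise at least 30 apart, so that $|\mathcal D_i|\le4$. Given any cell $c$, choose $c'$ to maximize $\rho^{|c-c'|/2}\Phi_{c'}(i)$. The maximum is at least $\Phi_c(i)$, and $c'$ is dominant by the triangle inequality. It lies within 30 of some $c''\in\mathcal D_i$, and dominance of $c''$ gives $\Phi_{c'}(i)\le\rho^{-15}\Phi_{c''}(i)$. Therefore

$$\Phi_c(i)\le\rho^{-30}\sum_{c''\in\mathcal D_i}\rho^{|c-c''|/2}\Phi_{c''}(i). \tag{10}$$

Summing (10) over $c$ proves part 2.

For part 3, put $\tilde s_{c'}=\sum_c\rho^{|c-c'|/2}s_c$, so that $\sum\tilde s_c^2\le C\sum s_c^2$. By (10) and $|\mathcal D_i|\le4$,

$$\Big(\sum_cs_c\Phi_c(i)\Big)^2\le C\sum_c\tilde s_c^2\,\Phi_c(i)^2.$$

Sum over $i$ and apply part 1. ∎

**Proof of Theorem 4.2:** We may assume $r\ge1$. For each $i$ choose $x(i)$ with $|\phi_{x(i)}(i)|=\Phi_*(i)$. For $t>0$ let

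$$I_t=\{i:\ t\Phi_*(i)/2<|v_i|\le t\Phi_*(i)\},$$

and let $N_t$ be the number of cells that contain some $x(i)$ with $i\in I_t$. By Theorem 4.1(1), $\sum_{i\in I_t}v_i^2\le Ct^2N_t$. It suffices to show that $N_t\le C(r+|X|)$, and then to sum over $t=\theta,\theta/2,\theta/4,\dots$.

Choose one $i\in I_t$ for each of the $N_t$ cells. Replacing $\eta$ by $-\eta$ if necessary, we may keep at least half of them, all satisfying $v_i\phi_{x(i)}(i)>0$. The points $x(i)$ lie in distinct cells. So Theorem 4.1(2) gives an absolute constant $C_1\ge1$ such that, among these indices,

$$\sum_{j\ne i}|\phi_{x(j)}(i)|\le C_1\Phi_*(i).$$

Retain each index independently with probability $1/(16C_1)$. Then discard $i$ if the sum over the other retained indices exceeds $\Phi_*(i)/8$. By Markov's inequality, a retained index survives with probability at least $1/2$. Hence there is a set $I$ with $|I|\ge N_t/(64C_1)$ and

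$$\sum_{j\in I,\ j\ne i}|\phi_{x(j)}(i)|\le\Phi_*(i)/8\qquad(i\in I).$$

For $Z\subset I$ consider

$$v^Z=v-2t\sum_{j\in Z}\phi_{x(j)}.$$

At $i\in I$, the terms with $j\ne i$ contribute at most $t\Phi_*(i)/4$. Thus $v^Z_i$ has the sign of $v_i$ if $i\notin Z$, and the opposite sign if $i\in Z$. Choose $Z$ so that $v^Z$ alternates on $I$.

Now $v^Z=W\eta^Z$, where the positive entries of $\eta^Z$ all lie in $X\cup\operatorname{supp}\eta$. An alternation of $\eta^Z$ therefore has length at most $2(r+|X|)+1$. By Lemma 3.1 the same bound holds for $|I|$. ∎

For the next two proofs write $\zeta=z'-y$. It is the sum of $b$ and an $N(0,s^2I)$ vector, and $\|b\|\le s\sqrt L$. For a fixed unit vector $u$, a fixed orthogonal projection $P'$ of rank at most $2k$, and an integer $k\ge1$,

$$P\big(|\langle\zeta,u\rangle|>\gamma\sqrt k\big)\le e^{-kL},\qquad P\big(\|P'\zeta\|>\gamma\sqrt k\big)\le(2e^{-L})^k. \tag{11}$$

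The second bound uses $E\exp(\chi^2_{2k}/4)=2^k$.

**Proof of Proposition 5.1:** Put $B_k=\|\Pi_ky\|$. There are at most $m^k$ possible sets $X_k$. By (11) and a union bound, outside an event of the stated probability we have, for all $k$,

$$|\langle\zeta,\Pi_ky\rangle|\le\gamma\sqrt{k+1}\,B_k,\qquad\|(\Pi_0-\Pi_k)\zeta\|^2\le\gamma^2k.$$

Define

$$E_k=\|\Pi_kz'\|^2-\|\Pi_0\zeta\|^2=B_k^2+2\langle\zeta,\Pi_ky\rangle-\|(\Pi_0-\Pi_k)\zeta\|^2.$$

Then

$$\tfrac12B_k^2-3\gamma^2(k+1)\le E_k\le B_k^2+2\gamma\sqrt{k+1}\,B_k. \tag{12}$$

Suppose that $B_k\ge2\gamma\sqrt{k+1}$, so in particular $X_k$ is unsaturated. We have $\Pi_ky=\sum_xa_x\phi_x$ with $a_x\ge0$ and at most $2p$ nonzero terms. Since $R\ge0$, it follows that $\sum a_x^2\le B_k^2$, and hence $\sum a_x\le\sqrt{2p}\,B_k$.

Also $\langle z',\Pi_ky\rangle\ge B_k^2/2$. The selected index therefore has $\langle z',\phi_x\rangle\ge B_k/\sqrt{8p}$, and

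$$E_k-E_{k+1}\ge\frac{B_k^2}{8p}\ge\frac{E_k}{16p}.$$

Let $k_1=\lceil16p\log\{2+B_0^2/(\gamma^2p)\}\rceil$. If $B_k<2\gamma\sqrt{k+1}$ for some $k\le k_1$, then $E_k\le8\gamma^2(k+1)$ for that $k$. Otherwise

$$E_{k_1}\le2B_0^2e^{-k_1/(16p)}\le2\gamma^2p.$$

In either case $\min_k(E_k+4\gamma^2k)\le20\gamma^2k_1$. By (12), the minimizer $\hat k$ satisfies $B_{\hat k}^2/2+\gamma^2\hat k\le23\gamma^2k_1$. Finally, $|X|\le2p+2\hat k$. ∎

**Proof of Proposition 5.2:** Since $\|Pe_i\|^2=P_{ii}$, (11) shows that outside an event of the stated probability,

$$|(P\zeta)_i|\le\gamma\sqrt{P_{ii}},\qquad|\langle\zeta,\phi_x\rangle|\le\gamma$$

for all $i$ and $x$. Then $y\in\mathcal C$, and Proposition 3.1 gives $\operatorname{ord}(\hat\nu)\le p$. Every $f\in\mathcal C$ also satisfies $|(P(f-y))_i|\le2\gamma\sqrt{P_{ii}}$. If $X$ is saturated this finishes the proof, because $\sum_iP_{ii}\le|X|$.

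Otherwise let $x_c$ be the first index of cell $c$, and put $r_c=\langle y,\phi_{x_c}\rangle\ge0$. By Lemma 4.1, the Gram matrix of the vectors $\phi_{x_c}$ has bounded row sums. Therefore

$$\sum_cr_c^2\le C\|\Pi y\|^2.$$

For $f=W\nu\in\mathcal C$, write $\Pi f=\sum_xa_x\phi_x$ with $a_x=\nu_x\|\psi_x\|\ge0$. Let $M_c$ be the sum of the $a_x$ over cell $c$. The positivity of $R$ and the constraints give

$$\rho M_c\le\langle f,\phi_{x_c}\rangle\le r_c+2\gamma.$$

Hence $|(\Pi f)_i|\le\rho^{-1}\sum_c(r_c+2\gamma)\Phi_c(i)$. The same holds for $y$. By Theorem 4.1(2), with an absolute constant $C_2$,

$$|f_i-y_i|\le g_i+C_2\gamma\Phi_*(i),\qquad g_i=2\gamma\sqrt{P_{ii}}+\frac2\rho\sum_cr_c\Phi_c(i). \tag{13}$$

By Theorem 4.1(3), $\|g\|^2\le C(\gamma^2|X|+\|\Pi y\|^2)$.

The bounds (13) are coordinatewise, so they hold throughout the smallest band containing $\mathcal C$. In particular they hold for $v=W(\hat\nu-\mu)$ in place of $f-y$.

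The coordinates with $|v_i|\le2g_i$ contribute at most $4\|g\|^2$ to $\|v\|^2$. All others satisfy $|v_i|\le2C_2\gamma\Phi_*(i)$. Since $\hat\nu-\mu$ has at most $4p$ nonzero entries, Theorem 4.2 bounds their contribution by $C\gamma^2(p+|X|)$. ∎

**Proof of Theorem 2.2:** The copies exist because $s_0^{-2}+2\sum_{j\ge1}s_j^{-2}<\sigma^{-2}$.

By (11), the initial band contains $y$ except with probability at most $ne^{-L}$. The initial estimate then has order at most $p$, and squared error at most $4n\gamma_0^2\le4\gamma_J^2$.

Each later step uses a fresh copy, so Propositions 5.1 and 5.2 apply conditionally on the preceding steps. The total failure probability is at most $6(n+m)(J+1)e^{-L}\le\alpha$. Outside this event every estimate has order at most $p$. This settles the case $p=0$.

For $p\ge1$, let $e_j$ be the squared error after round $j$, divided by $p\gamma_j^2$, and put $e_{J+1}=2$. In each round the previous fit lies in the span of the columns indexed by $X_0$. Since $\gamma_{j+1}^2=2\gamma_j^2$, this gives $\|\Pi_0y\|^2\le2e_{j+1}p\gamma_j^2$. The two propositions now yield

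$$e_j\le C_3\log(2+2e_{j+1})$$

with an absolute constant $C_3$.

Choose $C_4\ge2$ with $C_3\log(2+2C_4)\le C_4$. By downward induction $e_1\le C_4$. As $\gamma_1^2=72\sigma^2L$, this proves (4).

Each round uses at most $2n+m$ linear programs and $m/2$ forward steps. ∎

**Proof of Theorem 2.1:** Both grids have size $Q^{O(1)}$, which gives the bound on the work.

Split each true spike between its two neighboring grid points, preserving its height and center of mass. This gives $\mu\ge0$ with $\operatorname{ord}(\mu)\le p$. Linear interpolation changes each sample by at most $\delta^2\|w''\|_\infty/8$ per unit height, so the total change has norm at most $\sigma/2$.

Let $\beta_0$ be the grid value nearest to $A_0$. Replacing $A_0$ by $\beta_0$ costs at most another $\sigma/2$. Theorem 2.2 therefore applies to $z'-\beta_0\mathbf 1$. Cutting the bands at $H\|w\|_\infty$ does not affect its proof, since the smaller bands still contain $W\mu$.

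The cut ensures that $w_*\sum_x\hat\nu_x\le nH\|w\|_\infty$, that is, $\sum_x\hat\nu_x\le H'$. Merging the pairs thus changes the fit by at most $\sigma/2$ in norm.

Put $D_\beta=\|f_\beta-y-b\|$. With probability at least $1-\alpha/2$,

$$k_{\beta_0}\le p,\qquad D_{\beta_0}^2\le C\sigma^2(p+1)\log(Q/\alpha).$$

Let $M$ be the number of candidates, let $\kappa^2=4\sigma^2\log(2M/\alpha)$, and let $\epsilon''=z''-y-b$. The candidates are independent of $\epsilon''$. With probability at least $1-\alpha/2$ we therefore have $|\langle\epsilon'',f_\beta-y-b\rangle|\le\kappa D_\beta$ for all $\beta$, and hence

$$\tfrac12D_\beta^2-2\kappa^2\le S_\beta-\|\epsilon''\|^2\le2D_\beta^2+\kappa^2. \tag{14}$$

For a sufficiently large absolute $C_*$, it follows that $S_{\beta_0}-\min_\beta S_\beta\le\Lambda(p+1)$.

Among the candidates with $k_\beta\le p$, take one with the smallest $S_\beta$. No candidate of order at most $p$ beats it. By the last inequality, no candidate of larger order beats it either. The selected candidate $\hat\beta$ therefore has $k_{\hat\beta}\le p$.

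Since $\beta_0$ does not beat $\hat\beta$, we have $S_{\hat\beta}\le S_{\beta_0}+\Lambda(p+1)$. Now (14) and $\|b\|\le\sigma$ give (3). ∎

**Proof of Corollary 2.1:** On the event (3), $\hat p<p$ would imply $d\le\|\hat y-y\|_n$, contrary to the assumption on $d$.

For the converse, the two laws of $z$ are Gaussian with covariance $\sigma^2I$ and means at most $\sigma$ apart. Their total variation distance is at most $P(|N(0,1)|\le1/2)<0.4$. Under the signal with fewer spikes, the estimate equals $p$ with probability at most $\alpha$. ∎
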